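\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dist}{\operatorname{dist}}

\title{Aligned Clocks and a Short Proof of the\\
Branch Response of Hard-ReLU Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent (GD) switches a ReLU unit at an integer step, while the
training flow switches it at a real time. Li, Zhou and Yan (2026) showed
that a rounding recursion predicts these integers, and the trained state
up to $O(\eta^2)$, for step size $\eta$ and finitely many separated
transverse events. Their proof restarts an Euler error estimate at every
event. We prove the same theorem without restarts. A piecewise-linear
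change of clock places each continuous event on its predicted GD step.
On this clock the first-order error is a continuous function of time.
It gives one comparison curve whose Euler residual is $O(\eta^3)$ at
every step, including the steps that cross a surface. A single Gronwall
induction then yields all the masks and the endpoint together. The proof
is self-contained and adds no hypothesis.
\end{abstract}

\section{Introduction}
Suppose we know the continuous training path of a ReLU network, and we
run gradient descent (GD) with step size $\eta$ from an initialization
displaced by $\eta z$. At which step will each unit switch, and where
will the run end? The main theorem of \citet[Theorem~2]{li2026branch}
answers both questions. A recursion with one ceiling per event gives the
switching steps exactly and the endpoint up to $O(\eta^2)$, provided the
ceiling arguments stay away from the integers.

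The difficulty is visible in the example of Section~\ref{sec:setup}.
If the $k$th iterate is compared with the flow at time $k\eta$, the
error divided by $\eta$ jumps at each event. The original proof
therefore works one event at a time. It extends the current smooth
solution beyond the event, locates the discrete crossing, excludes a
return, and starts a new error estimate.

We compare the $k$th iterate with the flow at a slightly different time
$\tau_k$. The recursion predicts how many steps GD spends in each
region, and we divide the corresponding time segment into that many
equal parts. No step now straddles an event. The jump rule of the
recursion becomes the statement that the scaled error is continuous, so
the whole run can be treated by one estimate.

Changes of clock and corrected comparison curves are classical tools
\citep{lighthill1949,strang1964,hairer1984,xu2004}. Our contribution is
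their use in this proof. Theorem~\ref{thm:response} states the result of
Li et al., including the uniformity assertions of their Appendix~D.2.
Section~\ref{sec:clock} explains the argument and what it removes.
Appendix~\ref{app:proof} gives the complete proof.

\section{From a jumping error to a continuous one}
\label{sec:setup}
\paragraph{Five steps show the effect of the clock.}
Take the scalar field equal to $1$ for $\theta<0$ and to $2$ for
$\theta>0$, as in \citet[Appendix~F.4]{li2026branch}. Start at $-1/2$
and run five steps of size $\eta=1/5$. The flow $x(t)$ crosses zero at
$t=1/2$, and the first positive iterate is $\theta_3$. Accordingly, let
the times $\tau_k$ divide $[0,1/2]$ into three equal parts and $[1/2,1]$
into two.
\begin{center}
\begin{tabular}{@{}lrrrrrr@{}}
\toprule
$k$ & $0$ & $1$ & $2$ & $3$ & $4$ & $5$\\
\midrule
$\theta_k$ & $-.5$ & $-.3$ & $-.1$ & $.1$ & $.5$ & $.9$\\
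$[\theta_k-x(k\eta)]/\eta$ & $0$ & $0$ & $0$ & $-1/2$ & $-1/2$ & $-1/2$\\
$\tau_k$ & $0$ & $1/6$ & $1/3$ & $1/2$ & $3/4$ & $1$\\
$[\theta_k-x(\tau_k)]/\eta$ & $0$ & $1/6$ & $1/3$ & $1/2$ & $0$ & $-1/2$\\
\bottomrule
\end{tabular}
\end{center}
On the usual clock the scaled error jumps. The last row samples the
continuous function $\min\{t,3/2-2t\}$ at $t=\tau_k$. The two clocks
agree at the endpoint.

\paragraph{Masks and the Euler run.}
Let $\phi_1,\ldots,\phi_S$ be switching functions on $\mathbb R^d$, such
as the preactivations of a network on its training set. The \emph{mask}
of a point is the vector of their signs, and each mask selects a vector
field. For a horizon $T$ and $\eta=T/N$, the Euler run is
$\theta_{k+1}=\theta_k+\eta f(\theta_k)$, where $f$ is the field
selected at $\theta_k$. Any convention may be used at a zero sign. We
write $\Theta_{\eta,T}(\theta_0)=\theta_N$. For GD the fields are
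negative gradients, but we do not use this.

\paragraph{The base path and its events.}
Fix $m\ge0$ and times $0=t_0<t_1<\cdots<t_{m+1}=T$. The base path $x$ is
continuous and solves $\dot x=f_i(x)$ on the segment
$I_i=[t_i,t_{i+1}]$. Put $x_i=x(t_i)$. We assume the following, with
positive constants $L,\delta,\nu,\gamma,\rho,F$ and $\delta<L/4$.
\begin{enumerate}
\item[(H1)] Each $I_i$ has length at least $L$. In its interior, $x(t)$
has a constant mask $\alpha_i$ with no zero entry, and $\alpha_i$
selects $f_i$.
\item[(H2)] Each event $1\le j\le m$ has a guard
$g_j=\pm\phi_{\ell_j}$ with $g_j(x_j)=0$. On the window
$W_j=[t_j-\delta,t_j+\delta]$ we have
$\nabla g_j(x(t))^\top\dot x(t)\ge\nu$, for both one-sided velocities at
$t_j$. Moreover, $|\phi_\ell(x(t))|\ge\gamma$ unless $t\in W_j$ and
$\ell=\ell_j$ for some $j$.
\item[(H3)] Within distance $\rho$ of the arc $x(I_i)$, the field $f_i$
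has a $C^2$ extension and every $\phi_\ell$ is $C^2$. There the norms of
$f_i$, $Df_i$, $D^2f_i$, $\nabla\phi_\ell$ and $\nabla^2\phi_\ell$ are
at most $F$.
\end{enumerate}
The hypotheses of \citet[Appendix~D.1]{li2026branch} imply (H1)--(H3).
Our $L$ and $\delta$ are their $\Delta$ and $a$, and $F$ is the largest
of their five bounds $F_0,F_1,F_2,G_1,G_2$.

\section{Predicting the masks and the endpoint}
\label{sec:theorem}
On $I_i$ write $A(t)=Df_i(x(t))$, so that $\ddot x=A\dot x$. The
first-order Euler error on a smooth segment obeys
\begin{equation}
 \dot E=AE-\tfrac12\ddot x .
 \label{eq:bias}
\end{equation}
Its solution map across $I_i$ is affine, and we write it as
$E(t_{i+1})=P_iE(t_i)+w_i$. Thus $P_i$ is the variational propagator and
$w_i$ is the Euler bias. At event $j$ set
\[
 n_j=\nabla g_j(x_j),\qquad u_j=n_j^\top f_{j-1}(x_j)\ge\nu,\qquad
 \Delta_j=f_j(x_j)-f_{j-1}(x_j).
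\]
For a phase $p\in\mathbb R^m$ and $z\in\mathbb R^d$, the recursion of
Li et al.\ starts from $b_0=z$ and computes, for $j=1,\ldots,m$,
\begin{equation}
 \begin{aligned}
 a_j&=P_{j-1}b_{j-1}+w_{j-1},&\qquad c_j&=p_j-n_j^\top a_j/u_j,\\
 s_j&=\lceil c_j\rceil-p_j,& b_j&=a_j-\Delta_js_j .
 \end{aligned}
 \label{eq:recursion}
\end{equation}
Its output is $e_p(z)=P_mb_m+w_m$. The phase $p$ has \emph{margin $\mu$
on $K$} if $\dist(c_j,\mathbb Z)\ge\mu$ for all $j$ and all $z\in K$.
The quantities $a_j,s_j,b_j,e_p$ and the margin depend only on $p$
modulo $\mathbb Z^m$, so we measure distances between phases on the
torus. The grid phase $p_N$ consists of the fractional parts of the
numbers $t_j/\eta$.

\begin{theorem}[Branch response; Li, Zhou and Yan]
\label{thm:response}
Assume \textup{(H1)--(H3)}. Let $K\subset\mathbb R^d$ be compact and
$Z=\max_K\|z\|$. There are positive constants $B,C,c,\Lambda$, depending
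only on $m,T,Z,L,\delta,\nu,\gamma,\rho,F$, with the following
properties. Let $0<\mu\le1/2$. If $\eta=T/N\le c\mu$ and $p_N$ has
margin $\mu$ on $K$, then \textup{(a)--(c)} hold for the run from
$x_0+\eta z$, for every $z\in K$.
\begin{enumerate}
\item[(a)] The integers $k_0=0$,
\[
 k_j=\bigl\lceil t_j/\eta-n_j^\top a_j(p_N,z)/u_j\bigr\rceil
 \quad(1\le j\le m),
\]
and $k_{m+1}=N$ are strictly increasing. The iterate $\theta_k$ has mask
$\alpha_i$ for $k_i\le k<k_{i+1}$, and $\theta_N$ has mask $\alpha_m$.
Hence all signs are strict, the run has exactly the base events, and
$k_j$ is the first positive index at event $j$.
\item[(b)] We have $\|e_{p_N}(z)\|\le B$ and
\[
 \|\Theta_{\eta,T}(x_0+\eta z)-x_{m+1}-\eta e_{p_N}(z)\|\le C\eta^2 .
\]
\item[(c)] If $0\in K$ and $q$ is $C^2$ near $x_{m+1}$, then, uniformly
on $K$,
\[
 \frac{q(\Theta_{\eta,T}(x_0+\eta z))-q(\Theta_{\eta,T}(x_0))}{\eta}
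 =\nabla q(x_{m+1})^\top[e_{p_N}(z)-e_{p_N}(0)]+O(\eta).
\]
Here the constant and the mesh threshold also depend on $q$.
\end{enumerate}
Finally, let $p_N\to p$ along a subsequence, and suppose that either $p$
or all these $p_N$ have margin $\mu$ on $K$. For large $N$ in the
subsequence, \textup{(a)--(c)} hold and
$\sup_K\|e_{p_N}-e_p\|\le\Lambda\dist(p_N,p)$. In particular,
\textup{(c)} holds with $e_p$ in place of $e_{p_N}$ and error
$O(\eta+\dist(p_N,p))$.
\end{theorem}

\section{Which clock fits the GD run?}
\label{sec:clock}
\paragraph{Why the correction is continuous.}
The offset $s_j=k_j-t_j/\eta$ measures how many steps late GD should be
at event $j$. We interpolate these offsets by a piecewise-linear
function $\sigma$ and assign the step count $t/\eta+\sigma(t)$ to time
$t$. This shift changes the scaled error from $E$ to
$y=E+\sigma\dot x$. At an event, $E$ jumps by $-\Delta_js_j$ and
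$\sigma\dot x$ jumps by $\Delta_js_j$. The jumps cancel, and
$Y=x+\eta y$ is one continuous curve from the perturbed initialization
to the predicted endpoint.

\paragraph{Why one induction suffices.}
We prove two facts about $Y$, neither of which mentions the actual run.
Its samples satisfy the predicted Euler updates up to $O(\eta^3)$
(Lemma~\ref{lem:residual}). Every point within $O(\eta^2)$ of a sample
has the predicted mask (Lemma~\ref{lem:masks}). Since $N$ residuals add
up to $O(\eta^2)$, the run stays close enough to keep selecting the
predicted fields.

\paragraph{What the change of clock removes.}
The table compares the two proofs.
\begin{center}
\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.17\linewidth}
>{\raggedright\arraybackslash}p{.42\linewidth}
>{\raggedright\arraybackslash}p{.33\linewidth}@{}}
\toprule
Task & \citet[Appendices~D.3--D.4]{li2026branch} & Appendix~\ref{app:proof}\\
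\midrule
Regional solutions & Continued beyond their event times & Used only on
their own segments\\ \addlinespace
State error & Restart lemma, applied at each event with a clock
conversion at both ends & One residual bound for all steps\\ \addlinespace
Crossing steps & Induction over events, using two signs and monotonicity
of the Euler steps of both fields & One approximate zero of an
increasing function\\ \addlinespace
Confinement & Stopping argument and a separate tube bound & Contained in
the Gronwall induction\\ \addlinespace
Remainder & Constants defined recursively over the events & One Gronwall
constant\\
\bottomrule
\end{tabular}
\end{center}
We keep three short ingredients from their proof: the bias equation
\eqref{eq:bias}, the bound on the size of the recursion, and the passage
from the endpoint to objectives and phase limits.

\section{Related work}
\paragraph{The branch response.}
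The recursion and Theorem~\ref{thm:response} are due to
\citet{li2026branch}, and theirs is the only earlier proof we know. They
use identity~\eqref{eq:continuity} below to restart their estimate. The
closest precursor of our construction is their Appendix~E. For
contractive affine fields, it perturbs the segment durations and follows
the error at the ends of the discrete blocks. Those errors are our
values $y(t_i)$. That calculation uses matrix functions and takes the
masks as separately verified.

\paragraph{Error expansions and discontinuous fields.}
Correcting an exact solution so that it satisfies a scheme to higher
order, and then applying stability, is the method of \citet{strang1964}
and \citet{hairer1984}. Our Lemma~\ref{lem:residual} and final induction
follow this pattern. \citet{mannshardt1978} analyzes one-step methods at
a discontinuity surface. \citet{dieci2012} separate the first-order
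Euler error into a smooth part and a part due to the jump; see the
account in \citet[Sec.~2.1]{berardi2012}. \citet{stewart2010} show that
such crossings can spoil the sensitivities of a discretization.

\paragraph{Changes of clock.}
Perturbing the independent variable to make an expansion uniform is the
idea of strained coordinates \citep{lighthill1949}. Piecewise-linear
clocks that fix the switching instants are standard in optimal control
\citep{xu2004}, and retiming also underlies Skorokhod comparisons of
hybrid trajectories \citep{deshmukh2015}. \citet{nurkanovic2024} align
the numerical grid itself with the events. Here GD keeps its fixed step,
and only the comparison times move.

\section{Discussion and limitations}
The proof uses the phase margin only to fix signs, which explains why
$C$ is independent of $\mu$ and why $\eta\le c\mu$ suffices. Some margin
is needed, since the index formula can fail when a ceiling argument is
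an integer \citep[Appendix~N.3]{li2026branch}. Our remainder constant
depends on the event separation through the slope of $\sigma$, as the
original statement allows. We do not claim that it is numerically
smaller than theirs.

The scope is that of the original theorem, with a fixed number of
separated transverse events. The derivative limits and affine
certificates of Li et al.\ are separate results, which we neither use
nor reprove.

\section*{Reproducibility statement}
Section~\ref{sec:setup} lists every assumption. The proof uses Taylor's
theorem and Gronwall's inequality, and no result from the cited papers.
The numerical table can be checked by hand.

\section*{Statement on the use of AI assistants}
An AI system developed the proof and wrote this paper. The proof has not
been formally verified.

\appendix
\section*{Guide to the appendix}
Appendix~\ref{app:curve} constructs the comparison curve and the clock.
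Appendix~\ref{app:lemmas} proves their two properties, and
Appendix~\ref{app:conclusion} deduces Theorem~\ref{thm:response}.

\section{The branch law on an aligned clock}
\label{app:proof}
Fix $z\in K$ and run \eqref{eq:recursion} at $p=p_N$. Time derivatives
are taken within a segment and are one-sided at its ends.

\subsection{The comparison curve}
\label{app:curve}
Put $s_0=s_{m+1}=0$, and let $\sigma$ be affine on each segment with
$\sigma(t_i)=s_i$. On $I_i$, let $E$ solve \eqref{eq:bias} with
$E(t_i)=b_i$. Its value at the right end of $I_i$ is $a_{i+1}$, or
$e_p(z)$ when $i=m$. Define
\[
 y=E+\sigma\dot x,\qquad Y=x+\eta y .
\]
The rule $b_j=a_j-\Delta_js_j$ gives
\begin{equation}
 y(t_j^-)=a_j+s_jf_{j-1}(x_j)=b_j+s_jf_j(x_j)=y(t_j^+).
 \label{eq:continuity}
\end{equation}
Thus $y$ is continuous on $[0,T]$, with $y(0)=z$ and $y(T)=e_p(z)$.
Since $\ddot x=A\dot x$, on each segment it satisfies
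\begin{equation}
 \dot y=Ay-\tfrac12\ddot x+\dot\sigma\dot x .
 \label{eq:y}
\end{equation}

\paragraph{Constants.}
We have $\|E\|\le e^{FT}(\|b_i\|+TF^2)$ on $I_i$, as well as
$|s_j|\le1+F\|a_j\|/\nu$ and $\|b_j\|\le\|a_j\|+2F|s_j|$. Starting from
$\|b_0\|\le Z$, these inequalities bound $E$ and $\sigma$ independently
of the phase. Also $|\dot\sigma|\le2\max_i|s_i|/L$. On each segment $x$
is $C^3$ and $A$ is $C^1$, with derivatives bounded in terms of $F$, so
\eqref{eq:y} can be differentiated once. Hence there is
$M\ge\max\{1,F\}$, depending only on $m,T,Z,L,\nu,F$, such that
\[
 |\dot\sigma|,\ \|\dot x\|,\ \|\ddot x\|,\ \|x^{(3)}\|,\
 \|y\|,\ \|\dot y\|,\ \|\ddot y\|\ \le\ M .
\]
Set $B=M$ and $C=8M^3Te^{FT}$. We impose the mesh condition
\begin{equation}
 (11M^3+MC)\,\eta<\min\{1,\delta,\rho,\gamma,\nu\mu/3\}.
 \label{eq:mesh}
\end{equation}
It holds for $\eta\le c\mu$, where
$c=\min\{1,\delta,\rho,\gamma,\nu/4\}/(11M^3+MC)$. Every spatial
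estimate below takes place in a ball of radius $(3M+C)\eta<\rho$ about a
point of the relevant arc, so (H3) applies to it.

\paragraph{The clock.}
Since $\eta|\dot\sigma|\le1/2$, the map $t\mapsto t/\eta+\sigma(t)$ is
an increasing bijection from $[0,T]$ to $[0,N]$. It sends $t_j$ to
$\lfloor t_j/\eta\rfloor+\lceil c_j\rceil=k_j$ for $1\le j\le m$.
Therefore $k_0<\cdots<k_{m+1}$. Let $\tau_k$ be the preimage of the
integer $k$. Then $\tau_{k_i}=t_i$, and the nodes $\tau_k$ divide $I_i$
into steps of one length $h_i$, where
\begin{equation}
 h_i(1+\eta\dot\sigma)=\eta,\qquad
 \tfrac23\eta\le h_i\le2\eta,\qquad |h_i-\eta|\le2M\eta^2 .
 \label{eq:step}
\end{equation}
Write $Y_k=Y(\tau_k)$.

\subsection{The residual and the masks}
\label{app:lemmas}
\begin{lemma}[One-step residual]
\label{lem:residual}
If $k_i\le k<k_{i+1}$, then
$\|Y_{k+1}-Y_k-\eta f_i(Y_k)\|\le8M^3\eta^3$.
\end{lemma}
\begin{proof}
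The whole step $[\tau_k,\tau_{k+1}]$ lies in $I_i$. With $h=h_i$,
Taylor expansion at $\tau_k$ gives
\begin{align*}
 Y_{k+1}-Y_k&=h\dot x+\tfrac12h^2\ddot x+\eta h\dot y+R_1,&
 \|R_1\|&\le\tfrac16Mh^3+\tfrac12M\eta h^2\le\tfrac{10}3M\eta^3,\\
 \eta f_i(Y_k)&=\eta\dot x+\eta^2Ay+R_2,&
 \|R_2\|&\le\tfrac12M^3\eta^3 .
\end{align*}
Insert \eqref{eq:y} and subtract. The terms in $\dot x$ cancel by
\eqref{eq:step}, leaving
\[
 (h-\eta)\bigl(\eta Ay+\tfrac12h\ddot x\bigr)+R_1-R_2 .
\]
The first term has norm at most $4M^3\eta^3$, and
$4+\tfrac{10}3+\tfrac12<8$.
\end{proof}

\begin{lemma}[Masks near the curve]
\label{lem:masks}
Let $k_i\le k<k_{i+1}$, or let $k=N$ and $i=m$. Every point $\xi$ with
$\|\xi-Y_k\|\le C\eta^2$ has mask $\alpha_i$.
\end{lemma}
\begin{proof}
We have $\|\xi-x(\tau_k)\|\le(M+C)\eta<\gamma/M$. A switching function
with $|\phi_\ell(x(\tau_k))|\ge\gamma$ therefore has the same sign at
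$\xi$ as at $x(\tau_k)$, which is its sign in $\alpha_i$. By (H2), the
only other case is the guard $g_j$ with $\tau_k\in W_j$. There we must
show that $g_j(\xi)>0$ if $k\ge k_j$ and $g_j(\xi)<0$ if $k<k_j$.

The function $\psi=g_j\circ Y$ is continuous and piecewise $C^1$ on
$W_j$, with
\begin{equation}
 \dot\psi=\nabla g_j(x+\eta y)^\top(\dot x+\eta\dot y)
 \ge\nu-2M^3\eta\ge\nu/2 .
 \label{eq:slope}
\end{equation}
We exhibit an approximate zero of $\psi$. Put
\[
 r=\lceil c_j\rceil-c_j\in[\mu,1-\mu],\qquad h=h_{j-1},\qquad
 t^*=t_j-rh\in W_j .
\]
Expand $x$ to first order and $y$ to zeroth order from the left at
$t_j$, and replace $h$ by $\eta$. Each of these three operations costs
at most $2M^2\eta^2$ in $Y$, so
\[
 Y(t^*)-x_j=\eta\,[\,y(t_j)-rf_{j-1}(x_j)\,]+R,\qquad
 \|R\|\le6M^2\eta^2 .
\]
The bracket is orthogonal to $n_j$, because \eqref{eq:continuity} and
\eqref{eq:recursion} give $n_j^\top y(t_j)=n_j^\top a_j+s_ju_j=ru_j$.
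Since $g_j(x_j)=0$ and $\|Y(t^*)-x_j\|\le3M\eta$, it follows that
\[
 |\psi(t^*)|\le M\|R\|+\tfrac12M(3M\eta)^2\le11M^3\eta^2 .
\]
The nodes adjacent to $t^*$ are $t_j-h$ and $t_j=\tau_{k_j}$. Hence
$\pm(\tau_k-t^*)\ge\mu h$, with the upper sign for $k\ge k_j$ and the
lower sign for $k<k_j$. By \eqref{eq:slope}, \eqref{eq:step} and
\eqref{eq:mesh},
\[
 \pm g_j(\xi)\ge\pm\psi(\tau_k)-MC\eta^2
 \ge\tfrac13\nu\mu\eta-(11M^3+MC)\eta^2>0 .\qedhere
\]
\end{proof}

\subsection{Proof of the theorem}
\label{app:conclusion}
\begin{proof}[Proof of Theorem~\ref{thm:response}]
We show by induction on $k\le N$ that
\begin{equation}
 \|\theta_k-Y_k\|\le8M^3\eta^3\,k\,(1+F\eta)^k .
 \label{eq:induction}
\end{equation}
The right side is at most $C\eta^2$, because $k\eta\le T$. For $k=0$ we
have $\theta_0=x_0+\eta z=Y_0$. Suppose \eqref{eq:induction} holds at
some $k$ with $k_i\le k<k_{i+1}$. By Lemma~\ref{lem:masks}, $\theta_k$
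has mask $\alpha_i$, so $\theta_{k+1}=\theta_k+\eta f_i(\theta_k)$.
Lemma~\ref{lem:residual} then gives
\[
 \|\theta_{k+1}-Y_{k+1}\|\le(1+F\eta)\|\theta_k-Y_k\|+8M^3\eta^3,
\]
which implies \eqref{eq:induction} at $k+1$. Now Lemma~\ref{lem:masks}
applies to every iterate and proves (a). The case $k=N$ proves (b),
since $Y_N=x_{m+1}+\eta y(T)$ and $y(T)=e_{p_N}(z)$.

For small $\eta$, part (b) and Taylor's theorem give, uniformly on $K$,
\[
 q(\Theta_{\eta,T}(x_0+\eta z))
 =q(x_{m+1})+\eta\nabla q(x_{m+1})^\top e_{p_N}(z)+O(\eta^2).
\]
Subtracting the case $z=0$ proves (c).

It remains to compare nearby phases. Let $p\in\mathbb R^m$ be any phase
with margin $\mu$ on $K$, fix $z\in K$, and put
$J_j=\lceil c_j(p,z)\rceil$. Run \eqref{eq:recursion} at another phase
$p'$ with the ceilings replaced by the fixed integers $J_j$. The
resulting arguments $c_j$ and the output are affine in $p'$. Their
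linear parts involve only $P_i$, $\Delta_j$ and $n_j/u_j$, so they have
a common Lipschitz constant $\Lambda$ depending only on $m,T,F,\nu$. If
$\Lambda\|p'-p\|\le\mu/2$, each new argument lies in
$[J_j-1+\mu/2,\,J_j-\mu/2]$ and has ceiling $J_j$. The modified
recursion is then the true recursion at $p'$. Thus $p'$ has margin
$\mu/2$ on $K$, and $\sup_K\|e_{p'}-e_p\|\le\Lambda\|p'-p\|$.

Apply this to nearest lifts of $p_N$ and its limit, starting from
whichever has margin $\mu$. For large $N$, parts (a)--(c) apply with
$\mu/2$, and the final assertion follows.
\end{proof}

\end{document}
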